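\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1:}~}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\pl}{\underline{p_l}}
\newcommand{\ps}{\overline{p}_s}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\bf Certified Robustness of Bagging against Data Poisoning Attacks via a Single Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{data poisoning attack} tampers with a training dataset in order to change the predictions learnt from it. \emph{Bagging} predicts by a vote among classifiers trained on random subsamples. Jia, Cao, and Gong proved that bagging, with any base learning algorithm, withstands a number of modifications, deletions, and insertions given by an optimization problem. We give a proof of their theorem in a few lines, with no Neyman--Pearson Lemma, no likelihood ratio, and no optimization over the size of the poisoned dataset. Subsamples of size $k$ from a dataset of size $n$ and from any version of it with $r<n$ poisoned examples can be drawn together so that they coincide with probability at least $(1-r/n)^k$. This fact alone implies the full theorem. We also solve the optimization problem in closed form and give a short proof of tightness.
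\end{abstract}

\section{Introduction}

Whoever can modify, delete, or insert training examples can influence a learnt classifier. A \emph{certified defense} limits this influence: along with its prediction for a testing example, it reports a number of poisoned examples that provably cannot change that prediction. \citet{jia2021} showed that bagging \citep{breiman1996} is such a defense, whatever its base learning algorithm. They call the reported number the \emph{certified poisoning size}.

We know of two proofs that cover all three kinds of poisoning. The original one applies the Neyman--Pearson Lemma to specially constructed sets of subsamples. The simpler one, due to \citet{chen2020}, estimates sums over subsamples directly. Both face the same complication. Deletions and insertions change the dataset size from $n$ to some $n'$, and so they change the probability of drawing even an untouched subsample. Both proofs track this change through a likelihood ratio, obtain a condition that depends on $n'$, and then take the worst $n'$.

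We show that the change need not be tracked. Our proof writes the clean and poisoned datasets side by side in a table and samples rows. The table has at least $n$ rows, and at most $r$ of them are affected by the attack, whatever $n'$ is. Hence no label probability moves by more than $1-(1-r/n)^k$, where $k$ is the subsample size. The hypothesis of the theorem makes this less than half of the winning label's lead.

Coupling is a classical technique, and bounds of this type appear in \citet{balle2018} and \citet{levine2020}. What we add is the observation that this one bound gives the whole theorem. In summary:
\begin{itemize}
\item We prove the theorem of \citet{jia2021} at full strength by a single coupling, including the sharpening of \citet{chen2020}.
\item We show that the certified poisoning size for general attacks has a closed form.
\item We recover the guarantees for deletion alone and insertion alone, and the tightness theorem.
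\end{itemize}

The proofs are in the appendices and use no outside results. Appendix~\ref{app:main} is the entire proof of the main theorem.

\section{Certified Robustness of Bagging via Coupling}

A training dataset is a nonempty finite collection of labeled examples, with labels in $\{1,\dots,c\}$ and $c\ge2$. Examples may repeat, in which case sizes and intersections count multiplicity. We fix a clean dataset $\D$ of size $n$, a testing example $\x$, and a deterministic or randomized base learning algorithm $\A$. We write $\A(\omega,\x)$ for the label given to $\x$ by the classifier that $\A$ learns from a list of examples $\omega$.

\para{Data poisoning attacks} For an integer $r\ge0$, the datasets obtainable from $\D$ by at most $r$ modifications, deletions, and insertions in total form the set
\begin{equation}\label{eq:ball}
B(\D,r)=\{\D' : \max\{|\D|,|\D'|\}-|\D\cap\D'|\le r\}.
\end{equation}

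\para{Bagging} Fix $k\ge1$. The \emph{subsample} $g(\D)$ is a list of $k$ independent uniform draws from $\D$. The \emph{label probabilities} and the prediction of the \emph{ensemble classifier} are
\[
p_j=\Pr(\A(g(\D),\x)=j),\qquad h(\D,\x)=\argmax_j p_j .
\]
We write $p'_j$ for the label probabilities under a poisoned dataset $\D'$. Let $l$ and $s$ be the most likely and second most likely labels under $\D$. The defender knows two numbers $\pl$ and $\ps$ with
\begin{equation}\label{eq:bounds}
p_l\ge\pl\ge\ps\ge p_s=\max_{j\ne l}p_j .
\end{equation}

\para{Certified robustness of bagging} The certificate of \citet{jia2021} is expressed through the function
\[
F_r(n')=\Big(\frac{n'}{n}\Big)^k-2\Big(\frac{\max(n,n')-r}{n}\Big)^k+1,
\]
whose argument stands for the size of the poisoned dataset. Our idea is to use the single value
\[
F_r(n)=2\varepsilon_r,\qquad\text{where }\varepsilon_r=1-(1-r/n)^k,
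\]
for poisoned datasets of \emph{every} size. Figure~\ref{fig:table} shows how. One random row of the table supplies a uniform example from each dataset. If $k$ independent rows are all shared, then the two subsamples are identical, and the attack has no effect on the base classifier. This fails with probability at most $\varepsilon_r$.

\begin{figure}[t]
\centering
\begin{tabular}{ccl}
\toprule
$\D$ & $\D'$ & \\
\midrule
$z_1$ & $z_1$ & shared\\
$z_2$ & $z_2$ & shared\\
$z_3$ & $z_3$ & shared\\
$z_4$ & $u$ & \\
(empty) & $v$ & \\
\bottomrule
\end{tabular}
\caption{The table for an attack that modifies $z_4$ into $u$ and inserts $v$. Each time the last row is picked, its empty cell is read as a fresh uniform draw from $\D$.}
\label{fig:table}
\end{figure}

\begin{theorem}[Certified Poisoning Size; \citealp{jia2021}]\label{thm:main}
Assume \eqref{eq:bounds}, and let $\Delta\le\pl-\ps$. Suppose $r^*$ is the largest integer $r\ge0$ such that
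\begin{equation}\label{eq:constraint}
\max_{n-r\le n'\le n+r}F_r(n')<\Delta .
\end{equation}
Then for every $\D'\in B(\D,r^*)$ we have $p'_l>\max_{j\ne l}p'_j$, and so $h(\D',\x)=l$.
\end{theorem}

Theorem~1 of \citet{jia2021} is exactly the case $\Delta=\pl-\ps-\delta_l-\delta_s$, where
\[
\delta_l=\pl-\lfloor\pl\, n^k\rfloor/n^k\ge0,\qquad \delta_s=\lceil\ps\, n^k\rceil/n^k-\ps\ge0
\]
are rounding residuals. The case $\Delta=\pl-\ps$ is the sharpening of \citet{chen2020}.

If the attacker only deletes or only inserts, the shared rows hold one of the datasets in full. The same table then yields the larger certificates that \citet{jia2021} give for these attacks. In both corollaries we assume \eqref{eq:bounds} and $0<\Delta\le\pl-\ps$.

\begin{corollary}\label{cor:del}
The prediction remains $l$ after up to $\lceil n(1-\sqrt[k]{1-\Delta})\rceil-1$ deletions.
\end{corollary}

\begin{corollary}\label{cor:ins}
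The prediction remains $l$ after up to $\lceil n(\sqrt[k]{1+\Delta}-1)\rceil-1$ insertions.
\end{corollary}

For general attacks, nothing beyond $r^*$ can be certified from \eqref{eq:bounds}. In the next theorem only, we assume that the examples of $\D$ are distinct and that arbitrarily many examples outside $\D$ are available. Both assumptions are implicit in the original.

\begin{theorem}[Tightness; \citealp{jia2021}]\label{thm:tight}
Suppose $\pl+\ps\le1\le\pl+(c-1)\ps$, and take $\Delta=\pl-\ps>0$. For every integer $r>r^*$, there are a base learning algorithm $\A^*$ satisfying \eqref{eq:bounds} and a dataset $\D'$ with $r$ poisoned examples for which $p'_s\ge p'_l$. If $\delta_l=\delta_s=0$, then $\A^*$ can be taken deterministic.
\end{theorem}

\para{Remark 1} The proof of Theorem~\ref{thm:main} shows that $|p'_j-p_j|\le\varepsilon_r$ for every label $j$, every $r<n$, and every $\D'\in B(\D,r)$. It does not distinguish modifications, deletions, and insertions.

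\para{Remark 2} We never compute the probability of an individual subsample. Repeated examples therefore need no separate treatment, and the attacker may insert copies of clean examples.

\para{Remark 3} The original tightness theorem assumes $\delta_l=\delta_s=0$. Allowing $\A^*$ to be randomized removes that assumption.

\section{Computing the Certified Poisoning Size in Closed Form}

\citet{jia2021} compute $r^*$ by binary search. At each step they locate the maximum in \eqref{eq:constraint} with a three-case formula obtained by differentiation. Our proof suggests that only $n'=n$ matters, and this is so.

\begin{theorem}[Closed Form]\label{thm:closed}
Let $0<\Delta\le1$. An integer $r\ge0$ satisfies \eqref{eq:constraint} if and only if $r<n$ and $2\varepsilon_r<\Delta$. Consequently,
\begin{equation}\label{eq:closed}
r^*=\Big\lceil n\Big(1-\sqrt[k]{1-\Delta/2}\Big)\Big\rceil-1 .
\end{equation}
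\end{theorem}

\citet[Corollary~1]{jia2021} give this formula for attacks that only modify examples. In their experiments they observe, and explain informally, that such attacks and general attacks have the same certified accuracy. Theorem~\ref{thm:closed} shows that the two certificates are always equal. Formula \eqref{eq:closed} can therefore replace the binary search in their certification algorithm without changing its output.

\section{Comparing with Existing Proofs}

We list the steps of the earlier proofs to make clear which ones have been removed.

\begin{itemize}
\item {\bf \citet{jia2021}.} This proof establishes a form of the Neyman--Pearson Lemma and divides the subsamples into three regions. It rounds the probability bounds so that subregions of prescribed probability can be chosen. It then applies the lemma in each direction with the likelihood ratio $(n'/n)^k$, checks that the subregions exist, and maximizes over $n'$.

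\item {\bf \citet{chen2020}.} This is the simplest earlier proof of the full theorem that we know. It dispenses with the lemma and the rounding. Specialized to bagging, it splits each label probability according to whether the subsample lies in $\D\cap\D'$ and rescales the common part by the likelihood ratio. This gives one bound for the winning label and a different one for its competitor. The probability of leaving $\D\cap\D'$ is then computed under each dataset and substituted to obtain $F_r(n')$. The maximum over $n'$ remains in the certificate.

\item {\bf \citet{rose2026}.} This work recovers the bagging certificate within a general framework based on $f$-divergences and convex optimization. Its attacker cannot insert or delete examples, so it treats the case $n'=n$.
\end{itemize}

Our proof has one construction, the table, and one estimate, which is the same for all labels and all attacks. It does not derive $F_r(n')$ at all. The frameworks of \citet{chen2020} and \citet{rose2026} also cover other randomization schemes, which we do not consider.

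\section{Related Work}

One line of work uses subsampling against data poisoning. \citet{biggio2011} studied bagging as an empirical defense, before the certificates discussed above were known. \citet{levine2021}, \citet{wang2022}, and \citet{chen2022} certify ensembles whose training subsets are chosen by hashing, by counting the votes that a poisoned example can reach.

A second line uses subsampling against perturbations of the testing example. \citet{levine2020} retain a random subset of the pixels of an image. They bound the change in each label probability by the chance of retaining a perturbed pixel, and compare twice this bound with the winning label's lead. For $n'=n$, our argument is theirs with sampling done with replacement. \citet{huang2023} handle sequences of different lengths under independent random deletion, where general edits likewise receive the same certificate as substitutions.

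A third line concerns couplings. The fact that a coupling bounds the difference between two distributions is classical \citep{lindvall1992}, and our table is a concrete version of the standard coupling of two uniform distributions. \citet{balle2018} use couplings to analyze privacy amplification by subsampling. Their amplification parameter for sampling with replacement is our $\varepsilon_1$, both for one substitution and for one addition or removal. To our knowledge, it has not been pointed out that such a bound yields Theorem~\ref{thm:main} in full, or that \eqref{eq:closed} solves the optimization problem for general attacks.

\section{Conclusion}

The certified robustness of bagging follows from drawing the clean and poisoned subsamples from the same rows of one table. This handles modifications, deletions, and insertions together. The resulting certificate equals the known tight one and has a closed form. A natural next step is to use the same table to add insertions and deletions to certificates that combine bagging with feature or label noise.

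\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $r$ satisfy \eqref{eq:constraint}. Then $r<n$, since otherwise the maximum would include $F_r(r)\ge2>\Delta$. The term $n'=n$ gives $2\varepsilon_r<\Delta$, where $\varepsilon_r=1-(1-r/n)^k$.

Let $\D'\in B(\D,r)$. Write $\D$ and $\D'$ as the columns of a table with $\max\{|\D|,|\D'|\}\ge n$ rows, placing the examples of $\D\cap\D'$ side by side in \emph{shared} rows. By \eqref{eq:ball}, at most $r$ rows are not shared. Pick a row uniformly at random and read its two cells, reading an empty cell as a fresh uniform draw from that column's dataset. Each reading is uniform on its dataset, whether or not the cell was empty. The two readings agree if the row is shared, which has probability at least $1-r/n$.

Doing this $k$ times independently produces $g(\D)$ and $g(\D')$ so that they are equal with probability at least $1-\varepsilon_r$. Run $\A$ on both with the same internal randomness. The two predicted labels differ with probability at most $\varepsilon_r$, so $|p'_j-p_j|\le\varepsilon_r$ for all $j$. Hence, for every $j\ne l$,
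\[
p'_l-p'_j\;\ge\;p_l-p_j-2\varepsilon_r\;\ge\;\Delta-2\varepsilon_r\;>\;0. \tag*{$\square$}
\]

\section{Proof of Corollaries~\ref{cor:del} and~\ref{cor:ins}}

Fix $j\ne l$, and call the probability of label $l$ minus that of label $j$ the \emph{gap}. Form the table of Appendix~\ref{app:main}, and let $w$ be the probability that all $k$ chosen rows are shared. Here the shared rows hold exactly the smaller dataset. Given that all chosen rows are shared, the subsample of the larger dataset is therefore distributed as a subsample of the smaller one. On the complementary event, the conditional gap lies in $[-1,1]$. Thus
\begin{equation}\label{eq:nested}
\big|(\text{gap of the larger dataset})-w\cdot(\text{gap of the smaller dataset})\big|\le1-w .
\end{equation}

\para{Deletion} After $r<n(1-\sqrt[k]{1-\Delta})$ deletions, we have $w=(1-r/n)^k>1-\Delta$. By \eqref{eq:nested}, $w(p'_l-p'_j)\ge\Delta-(1-w)>0$.

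\para{Insertion} After $r<n(\sqrt[k]{1+\Delta}-1)$ insertions, we have $w=(1+r/n)^{-k}>1/(1+\Delta)$. By \eqref{eq:nested}, $p'_l-p'_j\ge w\Delta-(1-w)>0$.

\smallskip
Both corollaries follow because the largest integer below a real number $t$ is $\lceil t\rceil-1$. \qed

\section{Proof of Theorem~\ref{thm:tight}}

Write $a=\pl$ and $b=\ps$. Obtain $\D'$ from $\D$ by removing $\min(r,n)$ examples and adding $r$ examples from outside $\D$. Then $\max\{|\D|,|\D'|\}-|\D\cap\D'|=r$.

\para{Constructing the algorithm} Assign the interval $[0,a)$ to label $l$ and $[a,a+b)$ to label $s$. Assign consecutive half-open intervals of length $b$ to the remaining labels, starting at $a+b$ and intersecting each with $[0,1)$. Since $a+b\le1\le a+(c-1)b$, these intervals partition $[0,1)$.

Next, cut $[0,1)$ into $n^k$ equal half-open pieces, one for each list in $\D^k$. Put the lists that contain a removed example first. Given a list in $\D^k$, the algorithm $\A^*$ draws a uniform point from the list's piece and predicts the label of that point. Given any other list, it predicts $s$.

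Under $g(\D)$ the point is uniform on $[0,1)$. Hence $p_l=a$, $p_s=b$, and $p_j\le b$ for the other labels, so \eqref{eq:bounds} holds. If $\delta_l=\delta_s=0$, then $a$ and $b$ are multiples of $n^{-k}$. Each piece then carries a single label, and $\A^*$ is deterministic.

\para{Evaluating the attack} If $r\ge n$, then $\D'$ contains no example of $\D$, and $p'_s=1$. Suppose $r<n$. As $r>r^*$, Theorem~\ref{thm:closed} (proved independently in Appendix~\ref{app:closed}) gives $2\varepsilon_r\ge a-b$. Since $|\D'|=n$, each of the $(n-r)^k$ lists of surviving examples still has probability $n^{-k}$. Their pieces fill $[\varepsilon_r,1)$, and the remaining probability $\varepsilon_r$ goes to label $s$. If $\varepsilon_r\ge a$, then $p'_l=0\le p'_s$. Otherwise $p'_l=a-\varepsilon_r\le b+\varepsilon_r=p'_s$. \qed

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

The first paragraph of Appendix~\ref{app:main} shows that \eqref{eq:constraint} implies $r<n$ and $2\varepsilon_r<\Delta$. Conversely, assume these two inequalities. Since $F_r(n)=2\varepsilon_r$, it suffices to show that $F_r(n')\le F_r(n)$ for all $n'\ge n-r$.

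For $n-r\le n'\le n$, only the term $(n'/n)^k$ depends on $n'$, and it is largest at $n'=n$. For $n'\ge n$, we have
\[
F_r(n')=1-\Big(\frac{n'}{n}\Big)^k\cdot\Big(2\Big(1-\frac{r}{n'}\Big)^k-1\Big).
\]
At $n'=n$ the two factors are $1$ and $1-2\varepsilon_r>1-\Delta\ge0$. Both are positive there and nondecreasing in $n'$, so $F_r(n')\le F_r(n)$.

Finally, the conditions $r<n$ and $2\varepsilon_r<\Delta$ together are equivalent to $r<n(1-\sqrt[k]{1-\Delta/2})$. The largest such integer is given by \eqref{eq:closed}. \qed

\end{document}
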